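\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\voc}[1]{\mathbf{V}[#1]}
\newcommand{\mean}{\mathbf{E}\,}
\newcommand{\LM}{\Gamma_{\mathrm{LM}}}
\newcommand{\RR}{\mathcal{R}}
\newenvironment{pf}[1][Proof]{\par\emph{#1:}\ }{\hfill$\blacksquare$\par\smallskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On vocabularies of irreducible grammars\\ for random strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vocabularies that grammar transforms extract from random
strings. For a uniformly random $D$-ary string of length $n$, the
longest matching transform with random tie-breaking is shown to create
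asymptotically $\rho\, n/\log_D n$ nonterminals, where
$\rho\approx0.7476$ is R\'enyi's parking constant. Its grammar is
asymptotically $5\rho\approx3.74$ times as long as the smallest one.
Two independent such strings share a vanishing fraction of these
vocabularies, so a proportionality considered by D\k{e}bowski fails for
this transform. Nevertheless, for every irreducible transform and every
memoryless source of positive entropy, the expected common vocabulary
has the anticipated size $\Omega(\sqrt{n/\log n})$. Finally, for every
stationary ergodic source of positive entropy, pair merging schemes such
as Re-Pair leave asymptotically at least $\log_2 e$ times the optimal
number of tokens, on a doubly logarithmic average over vocabulary sizes.
\end{abstract}

\section{Introduction}
\label{secIntro}

A grammar-based code represents a string by a context-free grammar that
generates this string only \cite{KY}. The expansions of the nonterminals
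form a vocabulary, and for texts in natural language many of them
coincide with words \cite{DeMarcken}. Before such a vocabulary is read
as evidence of structure, one should know what the same algorithm finds
in a random string. This article gives an exact answer for one classical
algorithm and uniformly random strings. It also gives lower bounds for
wider classes of algorithms and sources.

Let $X_{m:n}$ denote blocks of a stationary process over
$\mathbb{X}=\{0,1,...,D-1\}$, $D\ge2$. The logarithm $\log$ and the
entropy rate $h$ are taken to base $D$. For a grammar $G$, let $\voc{G}$
be the number of nonterminals and $\abs{G}$ the total length of the
rules. Let $\voc{G;G'}$ be the size of the common vocabulary of two
grammars, and $g(w)$ the least length of a grammar for string $w$.

D\k{e}bowski \cite{D07} proved that irreducible grammars satisfy
\begin{align}
\label{SquareRoot}
\voc{G}>\sqrt{\abs{G}/2}-D-1,
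\end{align}
and that a transform $\Gamma$ returning smallest irreducible grammars
satisfies
\begin{align}
\label{Excess}
g(u)+g(v)-g(uv)\ge\voc{\Gamma(u);\Gamma(v)}.
\end{align}
For memoryless sources, he proposed to deduce an excess length of
$\Omega(\sqrt{n/\log n})$ from these inequalities and from the unproved
relation
\begin{align}
\label{Relation}
\voc{\Gamma(X_{1:n});\Gamma(X_{n+1:2n})}\asymp\voc{\Gamma(X_{1:n})}.
\end{align}
This raises three questions.
\begin{enumerate}
\item[(i)] How large is the vocabulary that a practical irreducible
  transform finds in a random string?
\item[(ii)] Is this vocabulary reproducible, as (\ref{Relation})
  asserts, or is it an accident of the sample?
\item[(iii)] How well does a greedy algorithm use a vocabulary of a
  given size?
\end{enumerate}

Earlier work bounds these quantities without determining them.
Irreducible grammars have length $O(n/\log n)$ \cite{KY}, and their
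encodings obey bounds in terms of empirical entropy
\cite{Ganczorz,OchoaNavarro}. Approximation ratios of the greedy
transforms have been studied in the worst case \cite{Charikar,Bannai}.
The vocabulary of minimal codes has been linked with mutual information
\cite{D11}, and large vocabularies have been observed experimentally for
memoryless sources \cite{D22}. Precise average-case results are
classical for the Lempel-Ziv parsing \cite{AldousShields}. We know of
none for the global greedy transforms of \cite{Charikar}.

Our main result concerns the longest matching transform $\LM$ of Kieffer
and Yang. For a uniformly random string and random tie-breaking, we will
prove that, in probability,
\begin{align*}
\frac{\voc{\LM(X_{1:n})}}{n/\log n}\rightarrow\rho,
\qquad
\frac{\abs{\LM(X_{1:n})}}{g(X_{1:n})}\rightarrow5\rho,
\end{align*}
where
\begin{align*}
\rho:=\int_0^\infty\exp\Big(-2\int_0^x\frac{1-e^{-y}}{y}\,dy\Big)dx
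=0.7475...
\end{align*}
is R\'enyi's parking constant \cite{Renyi}. The mechanism has two parts.
First, accidental repeats occupy the string like cars parking at random
along a street, with one rule for every two cars. Then the new rules are
matched in pairs, the resulting rules are matched in pairs again, and so
on. Almost all these rules are specific to the sample. Consequently,
(\ref{Relation}) is false for $\LM$ and the uniform source, however ties
are broken.

We will also show that (\ref{Relation}) is not needed to bound the
common vocabulary. For every irreducible transform and every memoryless
source with $h>0$, its expected size is $\Omega(\sqrt{n/\log n})$. By
(\ref{Excess}), the same bound holds for the expected excess length of
the smallest grammar.

Question (iii) will be addressed for pair merging, which includes
Re-Pair \cite{LarssonMoffat}, also known as byte-pair encoding. Greedy
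tokenizers with $v$ rules over a fixed alphabet lose a fraction of order
$1/\log v$ of the optimal savings in the worst case \cite{Baliga}. We
consider instead the number of remaining tokens, for an arbitrary
stationary ergodic source with $h>0$. Its ratio to the optimum, averaged
with respect to $\ln\ln v$, is asymptotically at least $\log_2e$.

Section \ref{secRevisited} collects definitions and two tools. Section
\ref{secMain} analyzes longest matching. Section \ref{secOther} presents
the bounds for other transforms, and Section \ref{secConclusion}
discusses what remains open.

\section{Longest matching revisited}
\label{secRevisited}

We use the terminology of \cite{KY,D07}. A grammar has rules
$A_i\rightarrow\alpha_i$, where $\alpha_i$ is a nonempty string of
terminals and of nonterminals $A_j$ with $j>i$. The rule for $A_1$ is
the \emph{start rule}, and the other rules and nonterminals are
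\emph{secondary}. The \emph{vocabulary} is the set of expansions of the
secondary nonterminals.

A string of two or more symbols is \emph{repeated} if it has two
disjoint occurrences on the right-hand sides. A grammar is
\emph{irreducible} if no string is repeated, every secondary nonterminal
occurs at least twice, all $\abs{\alpha_i}\ge2$, and distinct
nonterminals have distinct expansions.

A \emph{$k$-window} is an interval of $k$ positions, and a
\emph{$k$-factor} is the word that it carries. The abbreviation w.h.p.\
means ``with probability tending to one''. Symbol $o_P(N)$ denotes a
quantity whose ratio to $N$ tends to zero in probability.

\subsection{Fragments and their capacity}

\begin{definition}
The \emph{longest matching transform} $\LM$ \cite{KY,Charikar} begins
with the rule $A_1\rightarrow w$. While some string is repeated, it
performs the following \emph{step}. It selects a longest repeated string
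$\gamma$, replaces the occurrences of $\gamma$ in all rules, from left
to right, with a new nonterminal $A$, and adds the rule
$A\rightarrow\gamma$.

Ties are \emph{broken at random} if all words receive independent
uniform labels from $[0,1]$, independent of $w$, and the longest
repeated word with the least label is selected.
\end{definition}

The steps with $\abs{\gamma}=k$ form \emph{stage} $k$. A \emph{fragment}
is a maximal nonempty run of terminals on a right-hand side. Let
$\Lambda$ be the number of fragments plus the number of nonterminal
occurrences on the right-hand sides. Given an integer $\ell\ge2$, the
\emph{capacity} of a collection of fragments $f$ is
$\sum_f\floor{\abs{f}/\ell}$.

\begin{lemma}
\label{lemDet}
For any string $w$, $\abs{w}\ge2$, and any tie-breaking:
\begin{enumerate}
\item[(i)] A string repeated after a step was repeated before it and
  differs from the selected one. Hence the selected strings are distinct
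  words over $\mathbb{X}$ of nonincreasing lengths, and $G:=\LM(w)$ is
  irreducible.
\item[(ii)] If a step replaces $a$ occurrences in the start rule and
  $a'$ in secondary rules, then these derive at least $a+2a'$ disjoint
  occurrences of $\gamma$ in $w$.
\item[(iii)] A step replacing $r$ occurrences raises $\Lambda$ by at
  least $1$ and at most $2r+1\le5(r-1)$. If $\abs{\gamma}\ge\ell$, it
  lowers the total capacity by at least $r-1$.
\item[(iv)] If $V_\ell$ and $\Lambda_\ell$ are the number of
  nonterminals and the value of $\Lambda$ after stage $\ell$, then
  $$\voc{G}=V_\ell+O(D^\ell),\qquad \abs{G}=\Lambda_\ell+O(D^\ell).$$
\end{enumerate}
\end{lemma}

\begin{pf}
(i) Let $\beta$ be repeated after the step that creates
$A\rightarrow\gamma$. If $\beta$ contained $A$, expanding $A$ would give
a string longer than $\gamma$ that was repeated before the step. Thus
$\beta$ avoids $A$. Identifying the new right-hand side with one
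replaced occurrence, we see that $\beta$ was repeated before. Word
$\gamma$ itself survives only in the new rule. So nonterminal
occurrences are never removed and no right-hand side is replaced whole,
which yields irreducibility.

(ii) Every secondary nonterminal occurs at least twice in the derivation
tree.

(iii) Each occurrence splits a fragment in at most two places, and the
new rule adds one fragment. The claim about capacity follows from
superadditivity of the floor function.

(iv) By (i), fewer than $D^\ell$ steps follow stage $\ell$. When stage
$k$ begins, disjoint $(k+1)$-windows of the fragments carry distinct
words. Hence the fragments longer than $k$ have total length at most
$2(k+1)D^{k+1}$, and they hold at most $4D^{k+1}$ occurrences replaced
in this stage. Every other replaced occurrence is a whole fragment,
whose replacement preserves $\Lambda$. Summing over $k<\ell$, we find
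that $\Lambda$ grows by $O(D^\ell)$. The same length bound with $k=1$
shows that finally $0\le\abs{G}-\Lambda\le4D^2$.
\end{pf}

\subsection{A birthday bound}

The transform decides which fragments survive, so we will need a
collision estimate strong enough for a union bound over its decisions.
The proof uses the selection procedure of Kleitman and Winston
\cite{KW}.

\begin{lemma}
\label{lemBirthday}
There is a constant $\lambda_0$ with the following property. Let
$1\le s\le k$, $s^2\le D^k$, and $\lambda:=ps^2D^{-k}\ge\lambda_0$. The
probability that no two of $p$ independent uniform words of length
$k+s-1$ share a $k$-factor is at most $(2\lambda^{-1/6})^p$.
\end{lemma}

\begin{pf}
Let $Z(u,v)$ count the pairs of equal $k$-windows, one in $u$ and one in
$v$. Call $u$ and $v$ adjacent if $Z(u,v)>0$. Put $z:=s^2D^{-k}\le1$ and
$\delta:=\lambda^{-1/3}$.

Let $u,v$ be independent and uniform. Two pairs of windows with the same
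shift, lying $d$ positions apart, both agree with probability
$D^{-k-d}$. For different shifts the letter equations contain no cycle,
so the probability is $D^{-2k}$. Thus $\mean Z^2\le3z+z^2\le4z$.

Now draw $u,v$ independently and uniformly from a set $U$ of density at
least $\delta$. The second moment of $Z$ is at most $4z/\delta^2$. Its
mean is the sum, over $x\in\mathbb{X}^k$, of the squared mean number of
occurrences of $x$, which is at least $z$ by the Cauchy-Schwarz
inequality. Hence $Z>0$ with probability at least
$\beta:=z\delta^2/4=\lambda^{1/3}/(4p)$. So some word of $U$ is adjacent
to at least a fraction $\beta$ of $U$.

Given a pairwise nonadjacent sample, start with $U=\mathbb{X}^{k+s-1}$.
While $U$ has density at least $\delta$, take the lexicographically
first word $u$ as above. If $u$ is in the sample, record it and delete
all words adjacent to it, including $u$. Otherwise delete $u$ only. At
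most $1+\beta^{-1}\ln(1/\delta)\le p/2$ words are recorded, since
$p\ge\lambda\ge\lambda_0$. The final set $U$ is determined by the
recorded words and contains all other words of the sample. Summing over
the possible sets of recorded indices gives the bound $2^p\delta^{p/2}$.
\end{pf}

\section{Longest matching for a random string}
\label{secMain}

From now on we write $L:=\log n$ and $N:=n/L$.

\begin{theorem}
\label{theoMain}
Let the $X_i$ be independent and uniform on $\mathbb{X}$. Put
$G:=\LM(X_{1:n})$ and $G':=\LM(X_{n+1:2n})$.
\begin{enumerate}
\item[(i)] For any tie-breaking,
\begin{gather*}
N/2-o_P(N)\le\voc{G}\le N+o_P(N),
\\
\abs{G}=5\voc{G}+o_P(N).
\end{gather*}
\item[(ii)] For any tie-breaking, $\voc{G;G'}=o_P(N)$.
\item[(iii)] If ties are broken at random, $\voc{G}=\rho N+o_P(N)$.
\end{enumerate}
\emph{Remark 1:} Lemma \ref{lemDet} with $\ell=\ceil{\log N}$ gives
$\abs{G}=O(N)$ for every string. So the claims hold also for
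expectations.
\\
\emph{Remark 2:} We have $g(X_{1:n})=N+o_P(N)$. The upper bound comes
from blocks of length $\floor{L-3\log L}$. The lower bound holds since
there are at most $2^m(m+D)^m$ grammars of length $m$. Thus in case
(iii) the approximation ratio tends to $5\rho$.
\end{theorem}

The proof occupies the rest of this section. Put $w:=X_{1:n}$,
$$s_0:=L,\qquad s_j:=\ceil{2\log s_{j-1}},\qquad
\kappa:=\ceil{\log N}+s_1.$$
For every fixed $j$, we have $s_j\rightarrow\infty$ and
$s_{j+1}=o(s_j)$. Also $nL\le D^\kappa\le D^2nL$. Choose integers
$M=M(n)\rightarrow\infty$ so slowly that $D^{M^i}=o(s_j)$ for all fixed
$i,j$. Capacities will refer to the threshold
$$\ell:=\ceil{\log N}-M,$$
so that $\ell\sim L$ and $D^\ell=o(N)$.

\subsection{Gaps in the start rule}

An interval of $w$ replaced in the start rule will be called a
\emph{car}. A fragment of the start rule will be called a \emph{gap}.
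The capacity of the gaps never increases.

Let $k=\kappa-b$, where $0\le b\le M$. For every $d\ge0$, the expected
number of pairs of cars separated by exactly $d$ letters after stage $k$
is at most
\begin{align}
\label{Neighbors}
n\big(n^2D^{-2k}+2kD^{-k}\big)=O(D^{2b}N/L).
\end{align}
Indeed, such cars contain $k$-windows $W,W'$ separated by $d$ letters,
and each of these has a copy in $w$ disjoint from itself. The
probability that a copy of $W$ meets $W'$ is at most $2kD^{-k}$. For
any other placement of the two copies, $W'$ is independent of the other
three windows, so both equalities hold with probability $D^{-2k}$.

\begin{lemma}
\label{lemGaps}
For every $\epsilon>0$ there is a constant $b$ such that, for large $n$
and with probability at least $1-\epsilon$, the gaps have capacity at
most $\epsilon N$ after stage $\kappa-b$.
\end{lemma}

\begin{pf}
Let $0<\eta\le1/2$. We first find $b=b(\eta)$ such that w.h.p.\ the gaps
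longer than $(1+\eta)L$ have capacity at most $\epsilon N$ after stage
$k=\kappa-b$.

Put $s:=\floor{\eta L/3}$ and consider the $(k+s-1)$-windows that start
at multiples of $s$. A gap of length $x>(1+\eta)L$ contains
$\floor{x/(k+2s)}$ disjoint such windows, which is at least a fifth of
its capacity. If the claim fails, some $p:=\ceil{\epsilon N/5}$ disjoint
windows of this family have pairwise no common $k$-factor. There are at
most $2^{4N/\eta}$ choices of these windows. Lemma \ref{lemBirthday}
applies with $\lambda\ge c\epsilon\eta^2D^b$, where $c>0$ depends only
on $D$. For large $b$, the union bound tends to zero.

Now put $b':=b(1/2)$. By (\ref{Neighbors}), we can choose $\eta$ so
small that, after stage $\kappa-b'$, the expected number of gaps with
length in $[\ell,(1+\eta)L]$ is at most $\epsilon^2N$ for large $n$. Let
$b:=\max\{b',b(\eta)\}$. After stage $\kappa-b$, a gap of positive
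capacity is of one of three kinds:
\begin{itemize}
\item it is longer than $(1+\eta)L$;
\item it has length in $[\ell,(1+\eta)L]$ and has not changed since
  stage $\kappa-b'$;
\item it was cut from a gap whose length after stage $\kappa-b'$ was at
  least $2\ell>3L/2$.
\end{itemize}
With probability at least $1-\epsilon-o(1)$, each kind has capacity at
most $\epsilon N$. It remains to rescale $\epsilon$.
\end{pf}

\subsection{Generations of rules}

Put $k_0:=\infty$ and $k_j:=\ceil{\log N}+s_j-M^j$. Then $k_1=\kappa-M$
and, for fixed $j\ge1$ and large $n$,
\begin{align}
\label{Scale}
D^{k_j}\asymp Ns_{j-1}^2D^{-M^j},\qquad k_j-k_{j+1}\sim s_j,
\end{align}
and $\ell\le k_j<k_j+s_j<2\ell$. The steps with
$k_j\le\abs{\gamma}<k_{j-1}$ form \emph{phase} $j$.

\begin{definition}
A step of phase $j$ is \emph{regular} if:
\begin{enumerate}
\item[(i)] it replaces exactly two occurrences and raises $\Lambda$ by
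  $5$;
\item[(ii)] these occurrences lie in the start rule if $j=1$, and in two
  distinct members of $\RR_{j-1}$ if $j>1$;
\item[(iii)] $\abs{\gamma}\le k_j+s_j$, and the new right-hand side is
  not cut during the rest of phase $j$.
\end{enumerate}
Here $\RR_j$ is the set of right-hand sides created by the regular steps
of phase $j$.
\end{definition}

We will compare $\RR_j$ with a family that does not depend on the run of
the transform. A \emph{$1$-pattern} is a pair of disjoint intervals of
$[1,n]$ with a common length in $[k_1,k_1+s_1]$. It is \emph{realized}
if they carry the same word, which we call the word of the pattern.

A \emph{$(j+1)$-pattern} consists of two $j$-patterns occupying disjoint
positions and of one window in each of their words. The two windows have
a common length in $[k_{j+1},k_{j+1}+s_{j+1}]$. The pattern is realized
if both $j$-patterns are realized and the windows carry the same word,
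which is then its word.

By induction, given that some disjoint patterns are realized, their
words are independent and uniform. The members of $\RR_j$ are words of
disjoint realized $j$-patterns, because a member of $\RR_{j-1}$ has
capacity one and is cut at most once in phase $j$.

Let $\mu_j$ be the expected number of realized $j$-patterns. The word of
a $j$-pattern has at most $3s_j$ windows of any given length
$k\ge k_{j+1}$. Therefore
$$\mu_1\le2n^2D^{-k_1},\qquad
\mu_{j+1}\le2\mu_j^2(3s_j)^2D^{-k_{j+1}}.$$
By (\ref{Scale}) and induction, for fixed $j$ and large $n$,
\begin{align}
\label{Patterns}
\mu_j\le ND^{2M^j}.
\end{align}

\begin{lemma}
\label{lemGenerations}
For every fixed $j\ge1$:
\begin{enumerate}
\item[(i)] the sum of $r-1$ over the irregular steps of phase $j$ is
  $o_P(N)$, where $r$ is the number of replaced occurrences;
\item[(ii)] after phase $j$, the fragments outside $\RR_j$ have capacity
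  $o_P(N)$;
\item[(iii)] $\abs{\RR_j}=\abs{\RR_{j-1}}/2+o_P(N)$ if $j>1$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $j=1$. W.h.p.\ all repeated words are shorter than $3L$. Consider a
car of an irregular step. By Lemma \ref{lemDet}(ii), one of the
following holds:
\begin{itemize}
\item it contains one of three disjoint equal $k_1$-windows of $w$;
\item it contains one of two disjoint equal $(k_1+s_1)$-windows;
\item its step has exactly two cars, and one of them touches another car
  of phase $1$ or an end of $w$.
\end{itemize}
The first case covers steps with $r\ge3$, steps that cut a secondary
rule, and steps whose new rule is cut later in the phase. By
(\ref{Neighbors}) with $d=0$, the number $C$ of these cars satisfies
$$\mean C\le n^3D^{-2k_1}+n^2D^{-k_1-s_1}+O(D^{2M}N/L)=o(N).$$

Let $F$ be the number of terminals in the secondary rules outside
$\RR_1$. Regular steps preserve $F$. An irregular step with $r$
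occurrences, $a$ of them cars, changes $F$ by $\abs{\gamma}(a-r+1)$.
Summing over the irregular steps, we obtain after phase $1$ that w.h.p.
$$F+\sum\abs{\gamma}(r-1)\le3LC.$$
Together with Lemma \ref{lemGaps}, this proves (i) and (ii) for $j=1$.

Assume (ii) for $j$ and write $k:=k_{j+1}$. We need two estimates.

First, call a member of $\RR_j$ \emph{exceptional} if one of the
following holds:
\begin{itemize}
\item one of its $k$-factors occurs in two other members;
\item it shares a $(k+s_{j+1})$-factor with another member;
\item it shares with another member a $k$-factor that is a prefix or a
  suffix of either of them.
\end{itemize}
The expected number of exceptional members is at most
$$\mu_j^3(3s_j)^3D^{-2k}+\mu_j^2(3s_j)^2D^{-k-s_{j+1}}
+12\mu_j^2s_jD^{-k}.$$
By (\ref{Scale}) and (\ref{Patterns}), this is at most
$ND^{O(M^{j+1})}/s_j=o(N)$.

Second, only $o_P(N)$ members of $\RR_j$ remain uncut after phase $j+1$.
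Indeed, no two of them share a $k$-factor. Fix $\epsilon>0$, put
$p:=\ceil{\epsilon N}$, and apply Lemma \ref{lemBirthday} to prefixes of
length $k_j$. Here $s=k_j-k+1\sim s_j$, so
$\lambda\asymp\epsilon D^{M^{j+1}}$. The probability that some $p$
disjoint realized $j$-patterns have words with pairwise no common
$k$-factor is at most
$$\frac{\mu_j^p}{p!}(2\lambda^{-1/6})^p
\le\Big(O\big(D^{2M^j-M^{j+1}/6}\big)\Big)^p\rightarrow0.$$

Now follow phase $j+1$. At its beginning, color the members of $\RR_j$
red and the other fragments gray. A step that cuts a red fragment
creates a red right-hand side. All other new fragments are gray. A red
fragment has capacity one, and its remnants after a cut have capacity
zero. Thus the red fragments form a forest, in which the parent of a
fragment is the word cut out of it. The leaves are the members of
$\RR_j$, and each root is a factor of all its leaves.

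The gray capacity never increases. It drops whenever a gray occurrence
is replaced in a step that creates a red fragment. By (ii), only
$o_P(N)$ trees involve such an occurrence. In the other trees, every
inner node has at least two children. Moreover, a tree with three or
more leaves has only exceptional leaves.

By the two estimates, all but $o_P(N)$ members of $\RR_j$ therefore lie
in trees with exactly two leaves, neither exceptional, and with no gray
occurrence. Such a tree is a single regular step. This proves (iii) for
$j+1$. It also proves (ii), since there are $o_P(N)$ other roots.

Finally, during the phase the total capacity falls from
$\abs{\RR_j}+o_P(N)$ to at least $\abs{\RR_{j+1}}$. Regular steps
account for $\abs{\RR_{j+1}}$ of this drop. So (i) follows from (iii)
and Lemma \ref{lemDet}(iii).
\end{pf}

\begin{pf}[Proof of Theorem \ref{theoMain}(i) and (ii)]
Put $Y:=2\abs{\RR_1}$. Cars are disjoint and $k_1\ge L$, so $Y\le N$.
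After phase $1$ there are $Y+o_P(N)$ cars, of total length $YL+o_P(n)$.
The gaps outnumber the cars by at most one and have capacity $o_P(N)$.
Hence $n\le2YL+o_P(n)$, that is, $Y\ge N/2-o_P(N)$.

Fix $J$. By Lemma \ref{lemGenerations}, the first $J$ phases create
$(1-2^{-J})Y+o_P(N)$ rules, and they raise $\Lambda$ by five times this
amount, up to $o_P(N)$. They leave capacity $2^{-J}Y+o_P(N)$. By Lemma
\ref{lemDet}(iii) and (iv), the remaining steps contribute
$O(2^{-J}N)+o_P(N)$ to $\voc{G}$ and to $\abs{G}$. Since $J$ is
arbitrary,
\begin{align}
\label{ByCars}
\voc{G}=Y+o_P(N),\qquad\abs{G}=5Y+o_P(N).
\end{align}
This proves (i).

Likewise, all but $2^{-J}N+o_P(N)$ words in the vocabulary of $G$ are
words of realized $j$-patterns with $j\le J$. The same holds for $G'$
and the independent string $X_{n+1:2n}$. The expected number of
coincidences between the two families of patterns is at most
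$$(\mu_1+...+\mu_J)^2D^{-k_J}\le ND^{O(M^J)}/s_{J-1}^2=o(N),$$
which proves (ii).
\end{pf}

\subsection{The parking process}

By (\ref{ByCars}), it remains to count the cars of phase $1$ when ties
are broken at random. We do this through a local limit, a standard
approach to random greedy algorithms, cf.\ \cite{KMMS}.

We use the following classical fact \cite{Renyi,Evans}. Let the left
ends of unit intervals form a Poisson process of intensity $\sigma$ on
the line. Inspect the intervals in the order of independent uniform
labels, and accept each one unless it meets an interval accepted
earlier. Then the accepted intervals have density
\begin{align}
\label{Parking}
\rho(\sigma)=\int_0^\sigma
\exp\Big(-2\int_0^x\frac{1-e^{-y}}{y}\,dy\Big)dx.
\end{align}

Say that a word has higher \emph{priority} than another if it is longer,
or equally long with a smaller label. By Lemma \ref{lemDet}(i), the
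transform scans the words in order of priority and selects each word
that is repeated when its turn comes.

Fix $b$ and put $k:=\kappa-b$. Passing to a subsequence, we may assume
that $nLD^{-k}$ converges to a limit $\theta\ge D^{b-2}$. A \emph{match}
is a pair of distinct intervals of $w$, called its \emph{halves}, that
carry the same word of length $t\ge k$ and cannot be extended to such a
pair on either side. Two given intervals of length $t$, far from each
other and from the ends of $w$, form a match with probability
$$\pi_t:=(1-1/D)^2D^{-t}.$$

The limit object $\mathcal{T}$ is a tree of lines. The root line carries
a Poisson process of unit intervals, each marked with an excess
$i\in\{0,1,...\}$ and a uniform label. The excess stands for $t-k$, and
intervals with excess $i$ have intensity $\theta(1-1/D)^2D^{-i}$. The
total intensity is $\tau:=\theta(1-1/D)$. Each interval is one half of a
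match. The other half is the interval $[0,1]$ on a new line, which is
the root line of an independent copy of $\mathcal{T}$.

Fix an integer $R\ge1$. A \emph{zone} is the set of positions within
$RL$ of its center. We \emph{explore} $w$ starting from a zone with a
uniformly random center. For each further match with a half starting in
the current zone, we open a zone centered at the start of the other
half, and we continue to depth $R$. The exploration is \emph{clean} if:
\begin{enumerate}
\item[(a)] the centers are more than $30RL$ from each other and from the
  ends of $w$;
\item[(b)] the distance between the starts of any two explored halves in
  one zone differs from both $0$ and $L$ by at least $\sqrt{L}$;
\item[(c)] no half longer than $k+s_1$ meets a zone;
\item[(d)] distinct explored matches carry distinct words.
\end{enumerate}

\begin{lemma}
\label{lemLocal}
The exploration is clean w.h.p. With positions measured from the centers
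and divided by $L$, it converges in law to the corresponding part of
$\mathcal{T}$. Two explorations from independent centers are
asymptotically independent.
\end{lemma}

\begin{pf}
A \emph{configuration} is a finite forest of zones, with one or two
roots, whose edges are pairs of intervals placed as in an exploration.
We require that their lengths lie in $[k,k+s_1]$, and that the centers
be more than $10RL$ from each other and from the ends of $w$. The
configuration is \emph{present} if all its edges are matches.

A leaf zone contains just one of the intervals, so we can remove leaves
one at a time. This shows that a configuration is present with
probability exactly $\prod\pi_t$, the product running over its edges.
Sum this over the configurations of a fixed shape, with scaled positions
in given intervals and with given excesses. The result is a Riemann sum,
which converges to the expected number of such copies of the shape in
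$\mathcal{T}$, or in two independent copies of $\mathcal{T}$. The sum
over all configurations of the shape is bounded, and those violating (a)
or (b) contribute $o(1)$.

Now fix a configuration obeying (a) and (b), and condition on the letter
equalities along its edges. They have probability $O(\prod\pi_t)$. Call
a window \emph{near} a center if it starts within $11RL$ of it. The
letters around any one center remain independent and uniform. Consider
distinct $k$-windows $W,W'$ near centers $c,c'$.

If $c=c'$, they agree with probability $D^{-k}$. If $c\ne c'$, the
equalities tie an interval $I$ around $c$, possibly empty, to a
translate $I'$ around $c'$. They tie no other letters of these two
neighborhoods. If $W$ has at least $\sqrt{L}/2$ letters outside $I$, or
$W'$ has that many outside $I'$, the windows agree with probability at
most $D^{-\sqrt{L}/2}$. This is always so when the zones are not
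adjacent, since then $\abs{I}\le k+s_1-\sqrt{L}$ by (b).

In the remaining case, $I$ and $I'$ form an edge. If the pairs $W,W'$
and $I,I'$ have the same shift, equal windows belong to the match of
this edge. Otherwise their equality imposes a given period
$O(\sqrt{L})$ on $k-O(\sqrt{L})$ consecutive letters. This has
probability $D^{-k+O(\sqrt{L})}$.

There are $O(L^2)$ pairs $W,W'$. So with conditional probability
$1-o(1)$, no additional match joins two near windows, and the edges
carry distinct words. Their labels are then independent. Two further
defects are also unlikely. A $k$-window meeting a zone recurs within
$11RL$ of an end of $w$ with probability $O(L^2D^{-k})$. A
$(k+s_1)$-window meeting a zone has a copy near no center with
probability $O(nLD^{-k-s_1})=o(1)$.

Suppose that a configuration is present but the exploration is not
clean. Add the edges leading to the offending zones one at a time. After
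at most $2R+2$ additions, we reach a present configuration that violates
(a) or (b) or has one of the defects just estimated. Hence unclean
explorations have probability $o(1)$ and contribute $o(1)$ to the
expected number of copies of every fixed shape.

For clean explorations, the expected numbers of copies of all marked
shapes thus converge to those in $\mathcal{T}$. Products of these counts
are linear combinations of such counts, so all joint moments converge.
The limit is a Poisson Galton-Watson tree of finite depth, or a pair of
independent such trees. Its size has finite exponential moments, so the
method of moments applies.
\end{pf}

\begin{pf}[Proof of Theorem \ref{theoMain}(iii)]
Consider a match in a clean exploration, away from the borders of the
explored region. By (b) and (c), a window of length at least $k$ in one
of its halves lies in no other half. So its word occurs in $w$ exactly
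twice. By Lemma \ref{lemDet}(ii), a step selecting this word replaces
these two occurrences in the start rule.

Again by (b) and (c), two halves in one zone are either disjoint, or
overlap so much that every $k$-window of one meets every $k$-window of
the other. Hence a match is either wholly available or wholly blocked.
Until the end of stage $k$, the transform therefore obeys the following
rule in the explored region. A match is \emph{accepted}, and both its
halves become cars, if and only if neither half meets an accepted match
of higher priority.

The fate of a match depends only on chains of overlapping matches with
increasing priorities. In $\mathcal{T}$, the expected number of such
chains with $q$ further matches is at most $(4\tau)^q/q!$. So the rule
is well defined on $\mathcal{T}$. Moreover, the exploration determines
its outcome near the origin with probability tending to one as
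$R\rightarrow\infty$.

Apply Lemma \ref{lemLocal} to the event that a car starts among the
$\floor{L}$ positions following the random center. At most one car can
do so. One center gives the first moment of the number of cars, and two
centers give the second moment. Thus the number of cars after stage $k$,
divided by $N$, converges in probability to the density of accepted
intervals on the root line of $\mathcal{T}$.

Call an interval on the root line \emph{viable} if its other half is
still free when its turn comes. Before that turn, its match has no
effect. Viability therefore depends only on its priority and on the copy
of $\mathcal{T}$ attached to it. So the viable intervals are an
independent thinning of the Poisson process. They have a constant
intensity $\sigma$ and independent, identically distributed, atomless
priorities. The accepted intervals arise from the viable ones by
ordinary parking, so their density is $\rho(\sigma)$ by (\ref{Parking}).

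The interval $[0,1]$ on a new line is free whenever no viable interval
of that line starts in $(-1,1)$. This has probability $e^{-2\sigma}$.
Hence $\sigma\ge\tau e^{-2\sigma}$, and so $\sigma\rightarrow\infty$ as
$b\rightarrow\infty$.

The number of cars added in the rest of phase $1$ is at most the
capacity of the gaps, which is controlled by Lemma \ref{lemGaps}.
Letting $b\rightarrow\infty$, we obtain $Y=\rho N+o_P(N)$ along the
subsequence. The limit does not depend on the subsequence, so
(\ref{ByCars}) completes the proof.
\end{pf}

\section{Bounds for other transforms}
\label{secOther}

\subsection{Lower bound for the common vocabulary}

Although (\ref{Relation}) can fail, the common vocabulary is as large as
(\ref{SquareRoot}) and (\ref{Relation}) together would imply.

\begin{theorem}
\label{theoCommon}
For every memoryless source with $h>0$ there is $c>0$ such that, for all
large $n$ and every transform $\Gamma$ returning irreducible grammars,
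$$\mean\voc{\Gamma(X_{1:n});\Gamma(X_{n+1:2n})}\ge c\sqrt{n/\log n}.$$
\emph{Remark:} A smallest grammar can be chosen irreducible
\cite[Lemma 1]{D07}. So (\ref{Excess}), which is \cite[Theorem 3]{D07},
yields for these sources and all large $n$
$$2\,\mean g(X_{1:n})-\mean g(X_{1:2n})\ge c\sqrt{n/\log n}.$$
\end{theorem}

\begin{pf}
Write $P(x)$ for the probability of word $x$, and $w:=X_{1:n}$. With
each letter, $P(X_{1:k})$ is multiplied by at most
$\max_{x\in\mathbb{X}}P(x)<1$. Summing geometric series along the sample
path and taking expectations gives, for fixed $a>0$,
\begin{align}
\label{Renewal}
\sum_{P(x)\le t}P(x)^{1+a}=O(t^a),\quad
\sum_{P(x)>t}P(x)^{1-a}=O(t^{-a}).
\end{align}

Let $\mathcal{W}$ consist of the letters and of the vocabulary of
$\Gamma(w)$. Let $q_x$ be the probability that $x\in\mathcal{W}$, and
put
$$K:=\sum_xq_x^2,\qquad S:=\sum_{x\in\mathcal{W}}P(x)^{3/4}.$$
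By independence, the expected common vocabulary has size $K-D$. Split
the sum $\mean S=\sum_xq_xP(x)^{3/4}$ at $P(x)=t:=1/K$. By
(\ref{Renewal}) and the Cauchy-Schwarz inequality,
$$\mean S=O(t^{-1/4})+O(K^{1/2}t^{1/4})=O(K^{1/4}).$$
It thus suffices to show that $S=\Omega(N^{1/8})$ w.h.p. For this we may
restrict attention to the event $S\le n^{1/8}$.

Every vocabulary word has two disjoint occurrences in $w$. W.h.p.\ all
such words have length $O(\log n)$. By (\ref{Renewal}), the expected
number of such words with $P(x)\le n^{-1.1}$ is $O(n^{0.9})$. The words
of $\mathcal{W}$ with $P(x)>n^{-1.1}$ number at most
$Sn^{0.825}\le n^{0.95}$. So, outside an event of probability $o(1)$,
set $\mathcal{W}$ belongs to a fixed family of
$D^{O(n^{0.95}\log n)}$ sets.

The start rule parses $w=x_1x_2...x_m$ with $x_i\in\mathcal{W}$ and
$m=\Omega(N)$. Define the distribution $Q(x):=P(x)^{3/4}/S$ on
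$\mathcal{W}$, and put
$$\Pi:=\prod_{i=1}^mQ(x_i)=P(w)^{3/4}S^{-m}.$$
For fixed $\mathcal{W}$ and $m$, the strings having a parse with
$\Pi>BP(w)$ have total probability at most $1/B$. Take
$B:=D^{n^{0.96}}$. A union bound over $\mathcal{W}$ and $m$ lets us
assume that $\Pi\le BP(w)$. Then $P(w)^{-1/4}\le BS^m$, whence
$$\Pi\ge B^{-3}S^{-4m}.$$

On the other hand, the $r:=\floor{m/2}$ pairs $(x_{2i-1},x_{2i})$ are
distinct by irreducibility. Their probabilities under $Q\times Q$ sum to
at most one, so $\Pi\le r^{-r}$ by the inequality of means. Therefore
$$S\ge(r^rB^{-3})^{1/(4m)}=(1-o(1))r^{1/8}=\Omega(N^{1/8}).$$
\end{pf}

\subsection{Lower bound for pair merging}

\begin{definition}
A \emph{merging process} for $w$ begins with the rule
$A_1\rightarrow w$. Each step adds a rule $A\rightarrow BC$, where $B,C$
are existing symbols, and replaces some disjoint occurrences of $BC$ in
the start rule with $A$.

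Let $T(v)$ be the length of the start rule, i.e., the number of tokens,
after $\floor{v}$ steps, or at the end if the process stops earlier. Let
$T^*(v)$ be the least value of $T(v)$ over all merging processes for
$w$.
\end{definition}

Re-Pair is the process that always merges a most frequent pair. The next
theorem says that no process is close to optimal at all vocabulary
sizes. Its proof combines the usual entropy bound for binary trees with
a covering argument of the kind presented in \cite{Shields}.

\begin{theorem}
\label{theoMerging}
Let the source be stationary and ergodic with $h>0$. Let integers
$v_n\rightarrow\infty$ satisfy $v_n\log n=o(n)$. Almost surely, for any
choice of merging processes for the strings $X_{1:n}$,
\begin{align}
\label{Average}
\liminf_{n\rightarrow\infty}\frac{1}{\ln\ln v_n}
\int_e^{v_n}\frac{T(v)}{T^*(v)}\,\frac{dv}{v\ln v}\ge\log_2e.
\end{align}
For the uniform memoryless source, some merging processes attain
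equality.
\end{theorem}

\begin{pf}
Fix $0<\epsilon<h$, and put $\delta:=\epsilon^2/10$ and $V:=v_n$. By the
Shannon-McMillan-Breiman theorem, for some $k$ there is a $D$-ary prefix
code on $\mathbb{X}^k$ whose codewords have length at most $2k$, and at
most $k(h+\delta)$ on a typical set of probability greater than
$1-\delta$. Apply the ergodic theorem and average over $k$ offsets.
Almost surely, for large $n$, string $X_{1:n}$ splits into $k$-blocks
and two shorter ends so that at most $\delta n/k$ blocks are atypical.
The codewords of the blocks then have total length at most
$(h+3\delta)n$.

Group consecutive blocks greedily into phrases of code length at most
$\log(v/4)$. There are at most $v/2$ possible phrases. Each needs one
rule, which appends a block to a shorter phrase, and the blocks need at
most $2D^k$ rules. Each phrase but the last has code length at least
$\log(v/4)-2k$. So for a constant $v_0$ and large $n$,
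\begin{align}
\label{Optimum}
T^*(v)\le(h+\epsilon)n/\log v,\qquad v_0\le v\le V.
\end{align}

After $V$ steps, a merging process defines a binary forest over the $n$
positions, with $T(V)$ roots. For an inner node $z$, let $\abs{z}$ be
the number of positions below it and $v(z)$ the number of the step that
created it. Call $z$ \emph{early} if $\log v(z)<(h-\epsilon)\abs{z}$.

We claim that, for a constant $y_0$ and large $n$, the early nodes
longer than $y_0$ cover at most $\epsilon n$ positions. Suppose that the
maximal such nodes, which are disjoint, cover $B>\epsilon n$ positions.
Describe $X_{1:n}$ by:
\begin{itemize}
\item the secondary rules and the two short ends, in $o(n)$ digits;
\item the at most $2n/y_0$ endpoints of these nodes, in $\delta n$
  digits;
\item their step numbers, in $(h-\epsilon)B+n/y_0$ digits;
\item the codewords of the blocks contained in none of these nodes, in
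  $(h+\delta)(n-B)+2\delta n+4kn/y_0$ digits.
\end{itemize}
For large $y_0$, the total is at most
$hn-\epsilon B+5\delta n\le(h-\epsilon^2/2)n$. By the
Shannon-McMillan-Breiman theorem and the Borel-Cantelli lemma, almost
surely this happens for finitely many $n$ only. The claim follows.

For $y\ge y_0$, assign each position to its lowest ancestor longer than
$y$, if there is one. At least $(1-\epsilon)n-yT(V)$ positions are
assigned to nodes that are not early. Integrate this count against
$dy/y$ from $y_0$ to $y_1:=\ln2\cdot\log V$. A node that is not early,
with children of lengths $a$ and $a'$, contributes at most
$$a\ln\frac{\abs{z}}{a}+a'\ln\frac{\abs{z}}{a'}
\le\abs{z}\ln2\le\frac{\ln2}{h-\epsilon}\log v(z).$$
Exactly $T(v)-T(V)$ nodes are created after step $\floor{v}$, so
$$\sum_z\log v(z)=\int_1^VT(v)\,d\log v-T(V)\log V.$$
Since $h-\epsilon\le1$, the last term absorbs the loss $y_1T(V)$. We
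obtain
$$\int_1^VT(v)\,d\log v\ge
\frac{(1-\epsilon)(h-\epsilon)}{\ln2}\,n\ln\frac{y_1}{y_0}.$$
The range $v\le v_0$ contributes $O(n)$, and
$\ln(y_1/y_0)=\ln\ln V+O(1)$. Using (\ref{Optimum}) and letting
$\epsilon\rightarrow0$, we obtain (\ref{Average}).

For the uniform source, merge aligned blocks of lengths $2,4,8,...$ in
turn. Then $T(v)\le n/2^j+j$ whenever $\log(v/2)\ge2^j$. Counting
grammars shows that, almost surely, $T^*(v)\ge(1-o(1))n/\log(v+D)$
uniformly in $v\le V$. Thus each doubling of $\log v$ adds at most
$1+o(1)$ to the integral in (\ref{Average}), as $v$ and $n$ grow. There
are $\log_2\ln V+O(1)$ doublings.
\end{pf}

\section{Conclusion}
\label{secConclusion}

For a uniformly random string, longest matching builds a hierarchy with
unboundedly many generations and a vocabulary of order $n/\log n$.
Asymptotically, almost none of this vocabulary recurs in a second
sample. Thus neither the size nor the depth of such a grammar is, by
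itself, evidence of structure in the source. On the other hand, for
memoryless sources with $h>0$, irreducibility alone forces an expected
common vocabulary of size $\Omega(\sqrt{n/\log n})$.

The limits in Theorem \ref{theoMain} are probably approached very
slowly. Each generation of rules uses one more iteration of the
logarithm. This suggests that the shared fraction of the vocabulary
decays like $2^{-\log^*n}$, so that (\ref{Relation}) would look true in
any experiment. We have not proved this rate.

Several questions remain. Theorem \ref{theoMain} uses equal letter
probabilities, and we do not know the constants for other memoryless
sources. We do not decide whether (\ref{Relation}) holds for smallest
grammars. The remark to Theorem \ref{theoCommon} concerns grammar
length, whereas \cite{D07} phrased its conjectured bound for the length
of an encoded grammar; that version is not established here. Finally,
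Theorem \ref{theoMerging} is an average over vocabulary sizes, and it
does not determine the length of the final Re-Pair grammar.

\end{document}
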